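# Error Feedback with One Bit per Iteration for Smooth and Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback keeps compressed first-order methods convergent, but its nonsmooth guarantees save no communication: sending one coordinate out of $d$ multiplies the iteration count by $d$. We show that the dimension can be replaced by the sharpness of a single solution, measured by the increase of the objective when Gaussian noise is added to that solution. Our method sends one bit per stochastic subgradient. Its error is the uncompressed rate plus a sharpness term, and the cost of compression needs no curvature bound away from the solution. For support vector machines, robust regression and all other Lipschitz convex linear models, this gives the optimal $\mathcal O(1/\sqrt K)$ rate in every dimension, while methods without memory cannot beat $K^{-1/4}$. We also obtain a parameter-free Polyak variant, and linear speedup with heterogeneous workers and compression in both directions. Finally, a solution of norm $R$ that tolerates noise of size $\rho$ can be matched with $\tilde{\mathcal O}(R^2/\rho^2)$ bits per worker, essentially the cost of describing it. This is optimal up to logarithms among all protocols.

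## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

under two assumptions.

**Assumption 1.** *The function $f$ is convex and attains its minimum $f_\star$ at some point $x_\star$.*

**Assumption 2.** *At any $x$, an oracle returns a random vector $g(x)$ with $\mathrm E[g(x)]\in\partial f(x)$ and*
$$\mathrm E\|g(x)\|^2\le G^2+2L(f(x)-f_\star),$$
*where $G,L\ge0$ are not both zero.*

The nonsmooth Lipschitz regime has $L=0$. The smooth regime has $G=0$ if gradients are exact, or if they are sampled from $L$-smooth convex losses with a common minimizer.

Our running example is a *linear model*:

$$f(x)=\mathrm E_i[f_i(x)],\qquad f_i(x)=\phi_i(\langle a_i,x\rangle),\qquad \|a_i\|=1. \tag{2}$$

The convex loss $\phi_i$ absorbs the label and the length of the feature vector. Both finite sums and population risks are allowed.

### 1.1 Error feedback

Error feedback (Seide et al., 2014) keeps an uncompressed memory at the sender, so that information omitted from one message can enter later ones. Our starting point is Anonymous (2024), which analyzes the primal variant EF21-P of Gruntkowska et al. (2023) with constant, decreasing and Polyak stepsizes. For an $\alpha$-contractive compressor and initial distance $R$, it proves the rates $\mathcal O(GR/\sqrt{\alpha K})$ and $\mathcal O(LR^2/(\alpha K))$.

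Keeping one coordinate gives $\alpha=1/d$, so these bounds say nothing until about $d$ numbers have been sent. Later distributed results retain this factor (Sokolov & Richtárik, 2024; Islamov et al., 2025; Yang et al., 2026). Islamov et al. (2025) show that it is necessary for zero-respecting methods when the compressor is chosen adversarially.

### 1.2 Flat solutions

These analyses control the compression error in Euclidean norm. Approximating a vector in norm takes $\Omega(d)$ bits, but reaching a small objective value may take far fewer. Let $\xi$ be a standard Gaussian vector and put

$$f_\rho(y):=\mathrm E[f(y+\rho\xi)].$$

Fix any point $z$ with $\|z\|\le R$, for instance a minimizer. Its *sharpness* is

$$S(\rho):=f_\rho(z)-f_\star. \tag{3}$$

With shared randomness, a party that knows $z$ can describe a sample of $z+\rho\xi$ in $\mathcal O(1+R^2/\rho^2)$ bits, whatever the dimension. This is the description-length argument for flat minima (Hinton & van Camp, 1993; Hochreiter & Schmidhuber, 1997; Havasi et al., 2019). During training, however, nobody knows $z$. We therefore ask: *can an equally good model be found with that many bits, and without extra subgradient evaluations?*

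### 1.3 Contributions

**Sharpness replaces the dimension.** Theorem 2 is the main result. With one bit per iteration, the last iterate has the uncompressed error plus a weighted sum of sharpness values at noise levels of order $R/\sqrt k$. The method does not need to know $S$.

**Compression at constant cost for linear models.** The error is at most $8GR/\sqrt K$ in the nonsmooth regime and $29LR^2/K$ in the smooth regime. A Polyak variant sends one coordinate per iteration and adapts to the Hölder exponent (Theorem 3).

**Optimization at the description length.** For arbitrary Lipschitz convex local functions, $\tilde{\mathcal O}(R^2/\rho^2)$ bits per worker suffice to compete with $f_\rho(z)$ (Theorem 1). With one stochastic subgradient per worker and round, we also obtain linear speedup (Theorem 4).

**Lower bounds.** The bit counts are optimal up to logarithms. Removing the sender's memory raises the cost for linear models from $\varepsilon^{-2}$ to at least order $\varepsilon^{-4}$ bits (Theorem 5).

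### 1.4 Notations

Norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $t_+=\max\{t,0\}$. We write $A_k=k(k+1)/2$, and $\tilde{\mathcal O}$ hides logarithms of $GR/\varepsilon$. All methods start at the origin, and the parties share a random seed. With $M$ workers, $f=\frac1M\sum_j f^j$ and worker $j$ holds the convex function $f^j$.

| Method | Message | Nonsmooth | Smooth |
|---|---|---|---|
| Subgradient method | $d$ numbers | $GR/\sqrt K$ | $LR^2/K$ |
| EF21-P (Anonymous, 2024) | one coordinate | $GR\sqrt{d/K}$ | $LR^2d/K$ |
| Safe-EF (Islamov et al., 2025) | one coordinate | $GR\sqrt{d/K}$ | – |
| Yang et al. (2026) | one coordinate | $GR\sqrt{d/K}$ | – |
| **Theorem 2** | **one bit** | $GR/\sqrt K$ | $LR^2/K$ |

Table 1: Guarantees for linear models after $K$ messages, up to constants.

## 2 Related work

**Compression in lower-order terms.** For smooth stochastic objectives, compression can be confined to lower-order terms (Stich & Karimireddy, 2020; arXiv:2612.32490). Those terms still grow with the compression ratio.

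**Dimension-free communication.** The closest work is CORE (Yue et al., 2023). It sends Gaussian projections of exact gradients, and its cost depends on the trace of a global upper bound on the Hessian. Malladi et al. (2023) use a related effective-rank condition. One can smooth the losses in (2) and apply such a method, but each message then requires an accurate gradient. We use one stochastic subgradient per message and measure sharpness at one point only. Acharya et al. (2019) learn linear models with sublinear communication by passing a compressed iterate from machine to machine. Their protocol is sequential and assumes identically distributed data.

**Averaging and smoothing.** We use dual averaging (Nesterov, 2009), primal averaging and its optimistic form (Nesterov & Shikhman, 2015; Cutkosky, 2019), and Gaussian smoothing (Duchi et al., 2012). Yang et al. (2026) also combine primal averaging with compression. The greedy selection in Theorem 1 follows Jones (1992) and Barron (1993). The new ingredient is Lemma 2, which charges the compression noise to the comparator.

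**Lower bounds.** Acharya et al. (2021) and Menart & Nikolov (2025) prove dimension-dependent bounds for quantizers without memory. Our lower bound embeds a distributed mean problem, in the spirit of Braverman et al. (2016), into a linear model.

## 3 A one-bit form of primal error feedback

Fix the number $p\ge1$ of bits per iteration. For $s\in\mathbb R^d$ and $\beta\ge0$, not both zero, define

$$Q(s,\beta):=\frac{R\sqrt{\pi/2}}{p}\sum_{l=1}^p \operatorname{sign}\big(\langle s,u_l\rangle+\beta t_l\big)\,u_l,
\qquad \nu:=R\sqrt{\frac{\pi}{2p}}. \tag{4}$$

Here $u_l\sim N(0,I_d)$ and $t_l\sim N(0,1)$ are independent and drawn afresh at each call. The $u_l$ come from the shared seed, so only the signs are sent. This is the linear estimator of one-bit compressed sensing (Plan & Vershynin, 2013).

**Lemma 1 (Compressor).** *Let $q=Q(s,\beta)$.*

1. *Its mean is $\mathrm E[q]=Rs/\sqrt{\|s\|^2+\beta^2}$.*
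2. *Every convex $H:\mathbb R^d\to\mathbb R$ satisfies $\mathrm E[H(q-\mathrm E q)]\le\mathrm E[H(\nu\xi)]$.*
3. *One can couple $q$ and $\xi$ so that $\mathrm E\|q-\nu\xi\|^2\le\pi R^2$.*

---

**Algorithm 1** Primal error feedback with $p$ bits per iteration

**Parameters:** radius $R$ and nondecreasing $\beta_k>0$. Set $\tau_k=\frac2{k+1}$, $\sigma_k=\frac{\nu}{\sqrt{k+1}}$ and $w_0=s_0=g_0=0$.

**For** $k=1,2,\dots$:

1. Transmit $q_k=Q(s_{k-1}-kh_k,\beta_k)$. The hint $h_k$ is zero except in Section 6.
2. Update the model: $w_k=w_{k-1}+\tau_k(q_k-w_{k-1})$.
3. Compute $g_k=g(w_k+\sigma_k\xi_k)$ with a fresh standard Gaussian $\xi_k$.
4. Update the sender's memory: $s_k=s_{k-1}-kg_k$.

---

Let $x_k$ be the conditional mean of $q_k$ given the past. As in EF21-P, the iterate $x_k$ accumulates uncompressed subgradients, while $w_k$ is reconstructed from the messages. On average, step 2 adds $\tau_k(x_k-w_{k-1})$. This is the primal averaging case of EF21-P noted by Anonymous (2024). We make no attempt to keep $\|w_k-x_k\|$ small.

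## 4 Analysis for convex optimization

Independent Gaussian noises add in variance, whereas averaging acts linearly on their standard deviations. Averaging can therefore absorb the compression noise.

**Lemma 2 (Absorbing the noise).** *Let $f$ be convex with at most quadratic growth. Let $\zeta=Q(s,\beta)-\mathrm E[Q(s,\beta)]$, $\tau\in(0,1]$ and $\sigma=\nu\sqrt{\tau/2}$. For every $w$, the point $c=(1-\tau)w+\tau z$ satisfies*

$$\mathrm E[f_\sigma(c+\tau\zeta)]\le f_{\sigma\sqrt{1+2\tau}}(c)\le(1-\tau)f_\sigma(w)+\tau f_{2\sigma}(z).$$

For Algorithm 1, put $\beta_0=0$ and define

$$\rho_k=2\sigma_k=R\sqrt{\frac{2\pi}{p(k+1)}},\qquad c_k=(1-\tau_k)w_{k-1}+\tau_kz,\qquad \tilde\sigma_k=\sigma_k\sqrt{1+2\tau_k}.$$

**Lemma 3 (Descent inequality).** *Let Assumptions 1 and 2 hold, and let $h_k$ be square integrable and determined before round $k$. Define*

$$V_k:=A_k\big(f_{\sigma_k}(w_k)-f_\star\big)+R\sqrt{\|s_k\|^2+\beta_k^2}-\langle s_k,z\rangle,$$

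$$J_k:=(1-\tau_k)f_{\sigma_{k-1}}(w_{k-1})+\tau_kf_{\rho_k}(z)-f_{\tilde\sigma_k}(c_k).$$

*Then $V_0=0$, $V_k\ge A_k(f_{\sigma_k}(w_k)-f_\star)$, $J_k\ge0$, and*

$$\mathrm E[V_k]\le\mathrm E[V_{k-1}]+kS(\rho_k)+R(\beta_k-\beta_{k-1})+\frac{Rk^2}{2\beta_k}\mathrm E\|g_k-h_k\|^2-A_k\mathrm E[J_k]. \tag{5}$$

In the descent inequality of Anonymous (2024), the squared subgradient carries a factor $B$ of order $1/\alpha$. In (5) it carries no compression factor. The price of compression is the term $kS(\rho_k)$.

## 5 Theorems for constant, decreasing and Polyak stepsizes

All proofs are in the appendix.

### 5.1 Constant stepsize

We first count communication alone and allow unlimited local computation. The bit can then be chosen greedily.

**Theorem 1 (Optimization at the description length).** *Let each $f^j$ be convex and $G$-Lipschitz, and let $0<\rho\le R$ and $0<\varepsilon\le GR$. Set $p=1$, $\tau=\rho^2/(\pi R^2)$ and $\sigma=\rho/2$. In round $k$, draw a shared standard Gaussian $u_k$ and form*

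$$w^\pm=(1-\tau)w_{k-1}\pm\tau\nu u_k.$$

*Worker $j$ reports $f^j_\sigma(w^+)-f^j_\sigma(w^-)$, rounded to the nearest multiple of $\tau\varepsilon$. The server broadcasts one bit, selecting $w_k=w^-$ if the average report is positive and $w_k=w^+$ otherwise. After $K=\lceil\tau^{-1}\ln(2GR/\varepsilon)\rceil$ rounds,*

$$\mathrm E[f(w_K)]\le\min_{\|z\|\le R}f_\rho(z)+\varepsilon.$$

*Each worker sends and receives $\mathcal O\big(\frac{R^2}{\rho^2}\log^2\frac{2GR}{\varepsilon}\big)$ bits in expectation.*

The dimension does not appear, even inside a logarithm. The local functions need not be similar to each other.

### 5.2 Decreasing stepsize

The memory in Algorithm 1 replaces these exact integrals by one stochastic subgradient per round. Write

$$\mathcal S_K:=\frac{2}{K^{3/2}}\sum_{k=1}^K\sqrt k\,S(\rho_k).$$

**Theorem 2 (Main theorem).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $h_k=0$ and $\beta_k=Gk^{3/2}+4LRk$. For every $K\ge1$ and every comparator $z$ with $\|z\|\le R$,*

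$$\mathrm E[f(w_K)]-f_\star\le\frac{4GR}{\sqrt K}+\frac{16LR^2}{K}+\mathcal S_K.$$

*Moreover:*

1. *If $S(\rho)\le W\rho$ for all $\rho$, then $\mathcal S_K\le WR\sqrt{8\pi/(pK)}$.*
2. *If $S(\rho)\le T\rho^2/2$ for all $\rho$, then $\mathcal S_K\le4\pi TR^2/(pK)$.*

If the ball contains several minimizers, the bound holds for the flattest one. Table 2 lists examples. Each follows from the Lipschitz or smoothness inequality and a standard Gaussian moment.

| Objective | Bound on $S(\rho)$ | Bound on $\mathcal S_K$ |
|---|---|---|
| Linear model, $G$-Lipschitz losses | $\sqrt{2/\pi}\,G\rho$ | $4GR/\sqrt{pK}$ |
| Linear model, $L$-smooth losses | $L\rho^2/2$ | $4\pi LR^2/(pK)$ |
| Each $f_i$ a maximum of $r$ $G$-Lipschitz losses of the form (2) | $G\rho\sqrt{2\ln(2r)}$ | $\mathcal O(GR\sqrt{\ln(2r)/(pK)})$ |
| Any $G$-Lipschitz function | $G\rho\sqrt d$ | $\mathcal O(GR\sqrt{d/(pK)})$ |
| Any $L$-smooth function | $Ld\rho^2/2$ | $\mathcal O(LR^2d/(pK))$ |

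Table 2: The sharpness term for $z=x_\star$ with $\|x_\star\|\le R$.

With $p=1$, the first two rows give $8GR/\sqrt K$ when $L=0$ and $29LR^2/K$ when $G=0$. The last two rows recover the known EF21-P rates for $\alpha=p/d$. Our improvement thus concerns flat solutions, and we claim none for worst-case functions.

### 5.3 Polyak stepsize

For linear models, the radius and the shared seed are both unnecessary. We use the sampler of Clarkson et al. (2012):

$$C(x)=\frac{\|x\|^2}{x^{(l)}}e_l\quad\text{with probability }\frac{(x^{(l)})^2}{\|x\|^2},\qquad C(0)=0,$$

where $x^{(l)}$ is the $l$th coordinate of $x$ and $e_l$ is the $l$th basis vector. Start from $x_1=w_0=0$. With $\tau_k=2/(k+1)$, $r_k=\max_{j\le k}\|x_j\|$ and $\sigma_k=r_k/\sqrt k$, iterate

$$w_k=w_{k-1}+\tau_k(C(x_k)-w_{k-1}),\qquad v_k=w_k+\sigma_k\xi_k,\qquad x_{k+1}=x_k-\frac{(\ell_k)_+}{\|g_k\|^2}g_k. \tag{6}$$

Here $i_k$ is a fresh sample, $g_k\in\partial f_{i_k}(v_k)$, and

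$$\ell_k=f_{i_k}(v_k)-f_{i_k}(x_\star)+\langle g_k,x_k-v_k\rangle.$$

The step is zero if $g_k=0$. This momentum correction of the Polyak stepsize appears in Gower et al. (2025). Each message consists of an index, a value and $r_k$.

**Theorem 3 (Polyak stepsize under interpolation).** *Consider (2), and let $x_\star$ minimize every $f_i$. Suppose that, for some $\eta\in[0,1]$, all subgradients satisfy $|\phi_i'(s)-\phi_i'(t)|\le L_\eta|s-t|^\eta$, with $0^0=1$. Then (6) gives*

$$\mathrm E[f(w_K)]-f_\star\le15L_\eta\left(\frac{2\|x_\star\|}{\sqrt K}\right)^{1+\eta}.$$

The method needs only the optimal losses $f_i(x_\star)$. For $\eta=0$ and $\eta=1$, these are the rates in Theorem 6 of Anonymous (2024), with the factor $B\approx4d$ replaced by a constant.

## 6 Analysis for distributed, stochastic optimization

Now worker $j$ computes $g_k^j$ from $f^j$ using its own independent perturbation and sample. It keeps the memory $s_k^j=s_{k-1}^j-kg_k^j$, starting from $s_0^j=g_0^j=0$. The averages $g_k$ and $s_k$ are never assembled.

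We take $h_k=g_{k-1}$. For each direction $u_l$, worker $j$ sends a quantized value of $\langle s^j_{k-1}-kg^j_{k-1},u_l\rangle$. The quantizer of Appendix B has error exactly $N(0,M\beta_k^2)$. The server broadcasts the sign of the average report. The averaged quantization error supplies the term $\beta_kt_l$ in (4), so the resulting $q_k$ has exactly the law required by Algorithm 1.

**Theorem 4 (Bidirectional compression with linear speedup).** *Let Assumption 1 hold, and let each worker have an unbiased subgradient oracle with $\mathrm E\|g^j(x)\|^2\le G^2$. With $\beta_k=G(k^{3/2}/\sqrt M+16k\sqrt p)$,*

$$\mathrm E[f(w_K)]-f_\star\le\frac{10GR}{\sqrt{MK}}+\frac{48GR\sqrt p}{K}+\mathcal S_K.$$

*In round $k$, the server broadcasts $p$ bits and each worker sends $\mathcal O(p\log(k+1))$ bits in expectation.*

For Lipschitz linear models and $p=M\le\sqrt K$, the error is $\mathcal O(GR/\sqrt{MK})$. This is the rate of one machine processing all $MK$ samples without compression.

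## 7 Lower bounds

A *protocol* lets the workers write bits on a public board in any interactive order. Each worker knows its own function completely and has unlimited computation. The output is determined by the board and the random coins. Its norm is unrestricted.

**Theorem 5 (Lower bounds).** *There is an absolute constant $c>0$ with the following property. Put $\kappa=GR/\varepsilon$, and let $\kappa\ge1/c$ and $M\le c\kappa^2$. Suppose that a protocol has expected error at most $\varepsilon$ and writes at most $N$ bits in expectation, in every dimension and on every problem of one of the following classes.*

1. *The $f^j$ are convex and $G$-Lipschitz, and $f$ has a minimizer of norm at most $R$ with $S(\rho)\le\varepsilon/2$, where $\rho\le cR$. Then $N\ge cMR^2/\rho^2$.*
2. *The $f^j$ are linear models with $G$-Lipschitz losses, and $\|x_\star\|\le R$. Then $N\ge cM\kappa^2$.*

*Furthermore, consider a single-node method for the second class whose messages each depend only on earlier messages, random coins and one freshly sampled loss. Then $N\ge c\kappa^4$.*

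Part 1 matches Theorem 1 up to logarithms. Part 2 matches Theorem 2 up to a constant, and Theorem 4 up to a logarithm when $p\le\min\{M,\sqrt K\}$. By the last statement, $K$ bits sent without memory leave an error of order at least $GR\,K^{-1/4}$.

## 8 Conclusion

The cost of compression in convex optimization can be bounded by the sharpness of one solution. For linear models, one bit per stochastic subgradient achieves the uncompressed rate in any dimension, and the sender's memory is necessary for this. These guarantees concern the objective value. The model $w_K$ can be far from $x_\star$ in norm.

**Future works.** We do not know whether the logarithmic factors in the uplink can be removed, or whether the Polyak variant admits a guarantee in terms of $S$ for general convex functions.

## A Basic facts, identities and inequalities

Assumption 2 gives $\|\nabla f\|^2\le G^2+2L(f-f_\star)$ almost everywhere. Hence $f$ grows at most quadratically, and the expectations involving $f$ below are finite.

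**(F1)** The map $(y,\sigma)\mapsto f_\sigma(y)$ is jointly convex and even in $\sigma$. It is therefore nondecreasing in $\sigma\ge0$, and $f\le f_\sigma$. For $\sigma>0$ it is smooth, and $\mathrm E[g(y+\sigma\xi)]=\nabla f_\sigma(y)$.

**(F2)** If $f$ is $G$-Lipschitz, then $\|\nabla^2f_\sigma\|_F\le G/\sigma$. This follows from $\nabla^2f_\sigma(y)=\sigma^{-1}\mathrm E[\nabla f(y+\sigma\xi)\xi^\top]$ and Bessel's inequality.

**(F3)** The Gaussian Poincaré inequality states that $\mathrm E\|H(\xi)-\mathrm EH(\xi)\|^2\le\mathrm E\|\nabla H(\xi)\|_F^2$ for Lipschitz maps $H$.

**(F4)** A nonnegative $\Lambda$-smooth function $H$ satisfies $\|\nabla H\|^2\le2\Lambda H$.

**(F5)** Elias coding and Jensen's inequality transmit a random integer $n$ with $\mathcal O(\log(2+\mathrm E|n|))$ bits in expectation.

## B The compressors

### B.1 Proof of Lemma 1

Let $e=(s,\beta)/\|(s,\beta)\|\in\mathbb R^{d+1}$, and let $P$ delete the last coordinate. Decompose $(u_l,t_l)=Z_le+Y_l$ with $Y_l\perp e$. The variable $Z_l$ is standard normal, and $Y_l$ is symmetric and independent of $Z_l$. Thus $q$ has the law of

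$$\frac{R\sqrt{\pi/2}}p\sum_{l=1}^pP\big(|Z_l|e+Y_l\big). \tag{7}$$

Part 1 follows from $\mathrm E|Z_l|=\sqrt{2/\pi}$. Replacing every $|Z_l|$ by $Z_l$ turns (7) into a copy of $\nu\xi$. Since $\mathrm E(|Z_l|-Z_l)^2=2$, Jensen's inequality gives part 3.

Part 2 is an instance of an inequality of Hargé (2004), and we include a direct proof. By independence, it suffices to show that $\mathrm E[H(|Z|-\mathrm E|Z|)]\le\mathrm E[H(Z)]$ for convex $H:\mathbb R\to\mathbb R$ and standard normal $Z$.

Let $B,B'$ be independent Brownian motions. The Clark–Ocone formula gives

$$X:=|B_1|-\mathrm E|B_1|=\int_0^1U_t\,dB_t,\qquad U_t=\mathrm E[\operatorname{sign}B_1\mid B_t]\in[-1,1].$$

By Lévy's characterization, $X+\int_0^1\sqrt{1-U_t^2}\,dB_t'$ is standard normal. Its conditional mean given $B$ is $X$. Conditional Jensen finishes the proof. ∎

### B.2 A quantizer with Gaussian error

We use the layered quantizer described by Hegazy & Li (2022). To send $t\in\mathbb R$ with error $N(0,\Sigma^2)$, draw two independent shared variables. The first, $U$, is uniform on $[-\frac12,\frac12]$. The second, $\chi$, is the length of a standard Gaussian vector in $\mathbb R^3$. Send

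$$n=\operatorname{round}\Big(\frac{t}{2\Sigma\chi}+U\Big)$$

and decode it as $2\Sigma\chi(n-U)$.

Given $t$ and $\chi$, the error is uniform on $[-\Sigma\chi,\Sigma\chi]$. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. The error is therefore $N(0,\Sigma^2)$, independently of $t$. Since $\mathrm E[1/\chi]<1$,

$$\mathrm E|n|\le1+\mathrm E|t|/\Sigma. \tag{8}$$

## C Proofs for constant, decreasing and Polyak stepsizes

### C.1 Proof of Lemma 2

Apply part 2 of Lemma 1 to $H(y)=f_\sigma(c+\tau y)$. The two Gaussian variances add to $\sigma^2+\tau^2\nu^2=\sigma^2(1+2\tau)$, which gives the first inequality. The second follows from (F1) and

$$\sigma\sqrt{1+2\tau}\le\sigma(1+\tau)=(1-\tau)\sigma+\tau\cdot2\sigma.\qquad∎$$

### C.2 Proof of Lemma 3

The lower bound on $V_k$ follows from $\|z\|\le R$. Since $\sigma_k=\nu\sqrt{\tau_k/2}\le\sigma_{k-1}$, Lemma 2 and (F1) give $J_k\ge0$.

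**Step 1: The model.** We have $w_k=c_k+\tau_k(q_k-x_k)+\tau_k(x_k-z)$. By convexity,

$$f_{\sigma_k}(w_k)\le f_{\sigma_k}\big(c_k+\tau_k(q_k-x_k)\big)+\tau_k\langle\nabla f_{\sigma_k}(w_k),x_k-z\rangle.$$

Given the past, Lemma 2 bounds the mean of the first term on the right by $f_{\tilde\sigma_k}(c_k)$. Given the past and $w_k$, the mean of $g_k$ is $\nabla f_{\sigma_k}(w_k)$. Write $\Delta_k=\mathrm E[f_{\sigma_k}(w_k)]-f_\star$. Using $A_k\tau_k=k$ and $A_k(1-\tau_k)=A_{k-1}$, we obtain

$$A_k\Delta_k\le A_{k-1}\Delta_{k-1}+kS(\rho_k)+k\,\mathrm E\langle g_k,x_k-z\rangle-A_k\mathrm E[J_k]. \tag{9}$$

**Step 2: The memory.** The function $\psi_k(s)=R\sqrt{\|s\|^2+\beta_k^2}$ is convex and $(R/\beta_k)$-smooth. By Lemma 1, $x_k=\nabla\psi_k(\tilde s)$ for $\tilde s=s_{k-1}-kh_k$. Smoothness between $\tilde s$ and $s_k$, together with convexity between $\tilde s$ and $s_{k-1}$, gives

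$$\psi_k(s_k)\le\psi_k(s_{k-1})-k\langle g_k,x_k\rangle+\frac{Rk^2}{2\beta_k}\|g_k-h_k\|^2.$$

**Step 3: Combination.** We also have $\psi_k\le\psi_{k-1}+R(\beta_k-\beta_{k-1})$ and $-\langle s_k,z\rangle=-\langle s_{k-1},z\rangle+k\langle g_k,z\rangle$. Adding these relations and Step 2 to (9) cancels the inner products and proves (5). ∎

### C.3 Proof of Theorem 1

Fix $\|z\|\le R$. For the analysis only, form $q=Q(z,\sqrt{R^2-\|z\|^2})$ with the direction $u_k$. Its mean is $z$, and $(1-\tau)w_{k-1}+\tau q$ is one of the two candidates $w^\pm$.

The average rounding error is at most $\tau\varepsilon/2$. Hence $f_\sigma(w_k)$ exceeds the value of the better candidate by at most this amount. Since $\sigma=\nu\sqrt{\tau/2}$, Lemma 2 yields

$$\mathrm E[f_\sigma(w_k)]\le(1-\tau)\mathrm E[f_\sigma(w_{k-1})]+\tau f_\rho(z)+\tau\varepsilon/2.$$

Initially $f_\sigma(0)-f_\rho(z)\le GR$. Therefore

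$$\mathrm E[f(w_K)]-f_\rho(z)\le e^{-\tau K}GR+\varepsilon/2\le\varepsilon.$$

As a function of $u_k$, the difference $f_\sigma^j(w^+)-f_\sigma^j(w^-)$ is odd and $2G\tau\nu$-Lipschitz. By (F3), its mean absolute value is at most $2G\tau\nu\le3G\tau R$. The transmitted integer thus has mean absolute value at most $1+3GR/\varepsilon$, and (F5) gives the bit count. ∎

### C.4 Proof of Theorem 2

Assumption 2 gives $\mathrm E\|g_k\|^2\le G^2+2L\Delta_k$, and $A_k\Delta_k\le\mathrm E[V_k]$. Hence

$$\frac{Rk^2}{2\beta_k}\mathrm E\|g_k\|^2\le\frac{GR\sqrt k}{2}+\frac{k\Delta_k}{4}\le\frac{GR\sqrt k}{2}+\frac{\mathrm E[V_k]}{2(k+1)}.$$

Also $\beta_k-\beta_{k-1}\le\frac32G\sqrt k+4LR$. Inequality (5) becomes

$$\frac{2k+1}{2k+2}\,\mathrm E[V_k]\le\mathrm E[V_{k-1}]+2GR\sqrt k+4LR^2+kS(\rho_k).$$

Use $\frac{2k+1}{2k+2}\ge\sqrt{k/(k+1)}$, divide by $\sqrt k$, and sum:

$$\frac{\mathrm E[V_K]}{\sqrt{K+1}}\le2GRK+8LR^2\sqrt K+\sum_{k=1}^K\sqrt k\,S(\rho_k).$$

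The main bound follows from $\mathrm E[f(w_K)]-f_\star\le\mathrm E[V_K]/A_K$ and $\sqrt{K+1}/A_K\le2K^{-3/2}$. The two special cases follow from $\rho_k^2\le2\pi R^2/(pk)$ and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. ∎

### C.5 Proof of Theorem 3

Put $R=\|x_\star\|$. If $R=0$, the iterates remain at zero, so assume $R>0$. Write

$$\Delta_k=\mathrm E[f(v_k)]-f_\star,\qquad \delta_k=L_\eta(2R/\sqrt k)^{1+\eta}.$$

The sequence $k\delta_k$ is nondecreasing. Direct calculation shows that $\zeta_k=C(x_k)-x_k$ has conditional mean zero, and that $\langle a,\zeta_k\rangle$ has conditional variance at most $r_k^2$ for each fixed unit vector $a$.

**Step 1: The Polyak step.** Convexity gives $\ell_k\le\langle g_k,x_k-x_\star\rangle$. With the convention $0/0=0$,

$$\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-(\ell_k)_+^2/\|g_k\|^2.$$

Thus $r_k\le2R$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathrm E\sum_{k\le K}k\ell_k\le R\Big(\sum_{k\le K}k^2\,\mathrm E\|g_k\|^2\Big)^{1/2}. \tag{10}$$

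**Step 2: Scalar smoothing.** For a loss $\phi$ and a standard normal $Z$, let $\phi_\sigma(t)=\mathrm E[\phi(t+\sigma Z)]$. For $\sigma>0$,

$$0\le\partial_\sigma\phi_\sigma(t)=\sigma\phi_\sigma''(t)=\mathrm E\big[(\phi'(t+\sigma Z)-\phi'(t))Z\big]\le L_\eta\sigma^\eta.$$

For $k\ge2$, set $w_k'=w_{k-1}+\frac2{k-1}\zeta_k$. The preceding display has three consequences, all trivial when $r_k=0$:

$$\mathrm E\langle g_k,\sigma_k\xi_k\rangle\le\delta_k,$$

$$A_{k-1}\mathrm E\big[f_{\sigma_k}(w_k')-f_{\sigma_k}(w_{k-1})\big]\le\frac{k^2}{k-1}L_\eta\mathrm E[\sigma_k^{1+\eta}]\le2k\delta_k,$$

$$f_{\sigma_k}(w_{k-1})-f_{\sigma_{k-1}}(w_{k-1})\le L_\eta\sigma_k^\eta\,\frac{r_k-r_{k-1}}{\sqrt k}\le\delta_k\frac{r_k-r_{k-1}}{2R}.$$

**Step 3: Telescoping.** For $k\ge2$, the update gives $k(x_k-w_k)=A_{k-1}(w_k-w_k')$. By convexity,

$$k\langle g_k,x_k-w_k\rangle\ge A_{k-1}\big(f_{i_k}(v_k)-f_{i_k}(w_k'+\sigma_k\xi_k)\big).$$

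Together with Step 2, this yields

$$k\,\mathrm E[\ell_k]\ge A_k\Delta_k-A_{k-1}\Delta_{k-1}-3k\delta_k-\frac{k^2\delta_k}{2}\,\mathrm E\frac{r_k-r_{k-1}}{2R}.$$

For $k=1$ we have $\mathrm E[\ell_1]=\Delta_1$. Summing and using (10),

$$A_K\Delta_K\le R\Big(\sum_{k\le K}k^2\,\mathrm E\|g_k\|^2\Big)^{1/2}+\frac72K^2\delta_K. \tag{11}$$

**Step 4: Bounding the subgradients.** For every $s>0$, convexity and the Hölder condition give $\phi(t)-\min\phi\ge s(|\phi'(t)|-L_\eta s^\eta)$. Choose $L_\eta s^\eta=|\phi'(t)|/2$ if $\eta>0$, and let $s\to\infty$ if $\eta=0$. In both cases,

$$|\phi'(t)|\le2L_\eta^{1/(1+\eta)}(\phi(t)-\min\phi)^{\eta/(1+\eta)}.$$

Interpolation and Jensen's inequality now give $\mathrm E\|g_k\|^2\le4L_\eta^{2/(1+\eta)}\Delta_k^{2\eta/(1+\eta)}$.

Let $\Gamma=\max\{1,\max_{k\le K}\Delta_k/\delta_k\}$. Then $R^2\mathrm E\|g_k\|^2\le\Gamma k\delta_k^2$ for $k\le K$. Applying (11) at every index up to $K$ gives $\Gamma\le2\sqrt\Gamma+7$, so $\Gamma<15$. Finally, $\mathrm E[f(w_K)]-f_\star\le\Delta_K$ by (F1). ∎

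## D Proof for distributed optimization (Theorem 4)

The average $g_k$ has conditional mean $\nabla f_{\sigma_k}(w_k)$, so the proof of Lemma 3 applies. Its conditional variance is at most $G^2/M$, and $f$ is $G$-Lipschitz.

**Step 1: The effect of one message.** We have $w_k=c_k+\tau_k(q_k-z)$. Condition on the past and use the coupling of Lemma 1. The root mean square distance between $w_k$ and $c_k+\tau_k\nu\xi$ is at most $(1+\sqrt\pi)\tau_kR$.

By (F2) and (F3), the vector $\nabla f_{\sigma_k}(c_k+\tau_k\nu\xi)$ has root mean square distance at most $\tau_k\nu G/\sigma_k$ from its mean $\nabla f_{\tilde\sigma_k}(c_k)$. Since $\nabla f_{\sigma_k}$ is $(G/\sigma_k)$-Lipschitz,

$$\mathrm E\|\nabla f_{\sigma_k}(w_k)-\nabla f_{\tilde\sigma_k}(c_k)\|^2\le\frac{25\tau_k^2R^2G^2}{\sigma_k^2}\le\frac{64G^2p}{k}.$$

**Step 2: The effect of averaging.** For $k\ge2$, put $D_k=\nabla f_{\sigma_{k-1}}(w_{k-1})-\nabla f_{\tilde\sigma_k}(c_k)$. Let $\Lambda(y,\sigma)$ be the affine tangent to $(y,\sigma)\mapsto f_\sigma(y)$ at $(c_k,\tilde\sigma_k)$. It is a global lower bound and is nondecreasing in $\sigma$. Since $\tilde\sigma_k\le(1-\tau_k)\sigma_{k-1}+\tau_k\rho_k$,

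$$J_k\ge(1-\tau_k)\big(f_{\sigma_{k-1}}(w_{k-1})-\Lambda(w_{k-1},\sigma_{k-1})\big).$$

The function $f_{\sigma_{k-1}}-\Lambda(\cdot,\sigma_{k-1})$ is nonnegative and $(G/\sigma_{k-1})$-smooth, with gradient $D_k$ at $w_{k-1}$. By (F4),

$$A_kJ_k\ge\frac{A_{k-1}\sigma_{k-1}}{2G}\|D_k\|^2\ge\frac{Rk}{8G\sqrt p}\|D_k\|^2\ge\frac{2Rk^2}{\beta_k}\|D_k\|^2. \tag{12}$$

**Step 3: Summation.** For $k\ge2$, split $g_k-g_{k-1}$ into two oracle errors and the two differences above:

$$\mathrm E\|g_k-g_{k-1}\|^2\le\frac{8G^2}{M}+\frac{256G^2p}{k}+4\,\mathrm E\|D_k\|^2.$$

For $k=1$, this holds with $D_1=0$. Inequality (12) cancels the contribution of $D_k$ in (5), leaving

$$\mathrm E[V_k]\le\mathrm E[V_{k-1}]+kS(\rho_k)+R(\beta_k-\beta_{k-1})+4GR\sqrt{k/M}+8GR\sqrt p.$$

Summing and dividing by $A_K\ge K^2/2$ proves the error bound.

Each scalar to be quantized has mean absolute value at most $GA_k\le Gk^2$, while $\Sigma=\beta_k\sqrt M\ge Gk^{3/2}$. The bit count follows from (8) and (F5). ∎

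## E Proof of the lower bounds (Theorem 5)

**Step 1: The instances.** Let $d\ge240$ and $\lambda=960\varepsilon/R$. Draw $\theta_1,\dots,\theta_M$ independently and uniformly from $\{\pm\frac12\sqrt{M/d}\}^d$. Put $\theta=\frac1M\sum_j\theta_j$ and

$$f^j(x)=\lambda\Big(\sqrt{\|x\|^2+R^2}-\langle\theta_j,x\rangle\Big).$$

The variable $\|\theta\|^2$ has mean $1/4$ and variance at most $1/(8d)$. Call the instance *valid* if $1/8\le\|\theta\|^2\le3/8$. By Chebyshev's inequality, this fails with probability at most $8/d\le1/30$.

A valid instance has the minimizer $R\theta/\sqrt{1-\|\theta\|^2}$, whose norm is at most $R$. Its optimal value is $\lambda R\sqrt{1-\|\theta\|^2}\le\lambda R\sqrt{7/8}$. Any $x$ with $\langle\theta,x\rangle\le\|x\|/4$ has $f(x)\ge\lambda R\sqrt{15/16}$, so its error exceeds $\lambda R/32=30\varepsilon$.

**Step 2: Accuracy forces correlation.** Suppose the guarantees of the protocol hold on all valid instances. Stop it when it would exceed $30N$ bits, and call the resulting transcript $\Pi$. Let $e$ be the normalized output, or zero if the output is zero or the run was stopped.

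Two applications of Markov's inequality show that $\langle\theta,e\rangle>1/4$ with probability at least $9/10$. By Cauchy–Schwarz on the complementary event,

$$\mathrm E\langle\theta,e\rangle\ge\frac9{40}-\frac1{2\sqrt{10}}>\frac1{16}. \tag{13}$$

**Step 3: Correlation costs bits.** Fix all coins of the protocol, and put $\mu_j=\mathrm E[\theta_j\mid\Pi]$. The inputs remain independent given any prefix of the transcript. A bit written by worker $j$ therefore changes the conditional mean of $\theta_j$ only. Orthogonality of martingale increments gives

$$\mathrm E\Big\|\sum_j\mu_j\Big\|^2=\sum_j\mathrm E\|\mu_j\|^2.$$

For a uniform sign $\varsigma$, Pinsker's inequality gives $\mathrm E[(\mathrm E[\varsigma\mid\Pi])^2]\le2I(\varsigma;\Pi)$, with mutual information measured in nats. The $Md$ input signs are independent. Their mutual informations with $\Pi$ thus sum to at most its entropy, which is at most $30N\ln2$. Hence

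$$\mathrm E\big\|\mathrm E[\theta\mid\Pi]\big\|^2\le\frac1{M^2}\cdot\frac M{4d}\cdot60N\ln2\le\frac{11N}{Md}.$$

Averaging over the coins and comparing with (13), we get

$$N\ge Md/3000. \tag{14}$$

**Step 4: The first class.** The Hessian of $f$ is at most $(\lambda/R)I$, so $S(\rho)\le\lambda\rho^2d/(2R)$. Take $d=\lfloor R^2/(960\rho^2)\rfloor$, which ensures $S(\rho)\le\varepsilon/2$. Each $f^j$ is $\lambda(1+\sqrt M/2)$-Lipschitz. For sufficiently small $c$, this is at most $G$ and $d\ge240$. Now (14) proves part 1.

**Step 5: Linear models.** Let $(a,a_0)$ be uniform on the unit sphere of $\mathbb R^{d+1}$. By rotation invariance,

$$\mathrm E|\langle a,x\rangle+Ra_0|=m_d\sqrt{\|x\|^2+R^2},\qquad m_d\ge\sqrt{\frac{2}{\pi(d+1)}}.$$

Thus $f^j$ is the equal mixture of the absolute losses $(2\lambda/m_d)|\langle a,x\rangle+Ra_0|$ and the linear loss $-2\lambda\langle\theta_j,x\rangle$. Their Lipschitz constants are at most $3\lambda\sqrt d$ and $\lambda\sqrt M$, respectively. Take $d=\lfloor G^2/(9\lambda^2)\rfloor$, which is of order $\kappa^2$. For sufficiently small $c$ we have $d\ge\max\{240,M\}$, so all losses are $G$-Lipschitz. Now (14) proves part 2.

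**Step 6: Methods without memory.** Use the construction of Step 5 with $M=d$, and regard $f$ as one linear model. A fresh loss can be sampled by choosing $j$ with a public coin and letting worker $j$ sample from its own mixture. That worker can then compute the next message. The method is therefore an $M$-worker protocol, and (14) gives $N\ge d^2/3000\ge c\kappa^4$. ∎
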